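# Exact convergence rates for free-knot splines observed on a fixed grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ curves are recorded on a fixed grid, and that their mean is a spline of order $r\ge3$ with a known number $p$ of simple knots at unknown positions. We give a necessary and sufficient condition for the grid values to determine the spline. Under this condition the least squares estimator converges at the rate $n^{-1/\{2(r-1)^\nu\}}$, where the integer $\nu$ is found by counting grid points between knots. For Gaussian data, a local minimax bound shows that this rate cannot be improved. We have $\nu=0$ unless at least two knots lie on the grid, but for $p>\lfloor r/2\rfloor$ the largest possible value is exactly $p-\lfloor r/2\rfloor$. In particular, there are identifiable cubic splines with five knots for which the optimal rate is $n^{-1/54}$.

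*Key words and phrases:* Confidence bands; Functional data analysis; Identifiability; Singular information; Total positivity.

## 1 Introduction

Samples of curves are often recorded on a grid that is fixed by the measuring device. Collecting more curves then improves our knowledge of the mean $\mu(t)$ at the grid points, but anything said about $\mu(t)$ between them must come from a model. Gervini (2006) proposed splines with free knots as such a model. Keeping the grid fixed and letting the number of curves $n$ grow, he derived a root-$n$ normal limit for the least squares estimator at every $t$, together with confidence bands. His main hypothesis is that the best-fitting knots are unique. He points out that checkable conditions for uniqueness are hard to find, and that the Hessian whose inverse enters the limit is sometimes close to singular.

This article determines what uniqueness implies when the spline model is correct. As an example, take any grid $t_1<\dots<t_m$ with $m\ge15$, and let

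$$\mu(t)=(t-t_5)_+^3+(t-t_6)_+^3+(t-t_7)_+^3+(t-t_9)_+^3+(t-t_{11})_+^3. \tag{1}$$

We will see that no other cubic spline with five knots has the same grid values, and that least squares is consistent. However, for $t_5<t<t_6$ its error is of exact order $n^{-1/54}$. For Gaussian data, no confidence interval that is valid in a neighbourhood of (1) can shrink faster.

The example belongs to a complete classification for splines of order $r\ge3$ with $p$ simple knots. We characterise uniqueness by a counting condition and a sign condition. Whenever these hold, we find the sharp Hölder exponent with which the spline depends on its grid values, and hence the optimal rate. The rate is root-$n$ for every identifiable spline with at most one knot on the grid. In the worst case, its exponent decreases geometrically with $p$.

Most earlier theory concerns designs that become dense. This is the case for the segmented regression asymptotics of Feder (1975) and the intervals of Mao and Zhao (2003). Shen, Han and Han (2020) obtain sharp minimax rates for free-knot splines, but their loss is evaluated at the design points, where the present phenomenon is invisible. The minimax rates for functional means of Cai and Yuan (2011) and Berger, Hermann and Holzmann (2023) refer to smoothness classes, over which a fixed grid does not allow consistency. Dette, Melas and Pepelyshev (2008) study finite designs for free-knot splines, chosen to maximise the determinant of the information matrix. Sufficient conditions for exact recovery in related sampling problems are given by Dragotti, Vetterli and Blu (2007) and Bendory, Dekel and Feuer (2014).

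Slow rates under singular information are known in other models; see Rotnitzky, Cox, Bottai and Robins (2000) and Yang and Wu (2026). For finite mixtures, Heinrich and Kahn (2018) find an exponent whose reciprocal is linear in the number of superfluous components. In our problem there are no superfluous or coalescing knots, and the reciprocal is exponential. The mechanism resembles the chains of equations $x_{i+1}=x_i^d$ that produce large Łojasiewicz exponents in real algebraic geometry (Kollár, 1999). To our knowledge, the identifiability criterion and the exact exponents below are new.

Section 2 treats identifiability and stability, and Section 3 draws the statistical consequences. The worst case is worked out in Section 4. All proofs are in the Appendix.

## 2 Recovering a spline from its grid values

### 2.1 Identifiability

Fix $r\ge3$, $p\ge1$ and a grid $a=t_1<\dots<t_m=b$ with $m\ge r$. Put $d=r-1$. We assume throughout that

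$$\mu(t)=\pi(t)+\sum_{k=1}^p w_k(t-\tau_k)_+^d,\qquad a<\tau_1<\dots<\tau_p<b,\qquad w_k\ne0, \tag{2}$$

where $\pi$ is a polynomial of degree at most $d$. The true parameter is $\theta_0=(\pi,w,\tau)\in\mathbb R^{2p+r}$. A general parameter $\theta=(\tilde\pi,\tilde w,\tilde\tau)$ has increasing knots in $(a,b)$ and arbitrary weights, and the corresponding spline is $g_\theta$. The vectors of grid values of $\mu$ and $g_\theta$ are $\boldsymbol\mu$ and $\mathbf g_\theta$.

We call $\mu$ *identifiable* if $\mathbf g_\theta=\boldsymbol\mu$ implies $\theta=\theta_0$. We call it *regular* if the Jacobian of $\theta\mapsto\mathbf g_\theta$ has full column rank at $\theta_0$.

For $1\le k<l\le p$, define the *excess*

$$e(k,l)=2(l-k+1)-r-\#\{j:\tau_k<t_j<\tau_l\}.$$

It counts two parameters for each knot from $\tau_k$ to $\tau_l$, subtracts $r$ constraints to keep a perturbation local, and subtracts the grid points that would detect it. The ends of $[a,b]$ are given the indices $0$ and $p+1$, with

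$$e(0,l)=2l-\#\{j:t_j<\tau_l\},\qquad e(k,p+1)=2(p-k+1)-\#\{j:t_j>\tau_k\},$$

and $e(0,p+1)=2p+r-m$.

A pair $0\le k<l\le p+1$ is *crowded* if $e(k,l)>0$. It is *critical* if

$$1\le k<l\le p,\qquad e(k,l)=1,\qquad \tau_k\text{ and }\tau_l\text{ are grid points},\qquad w_kw_l>0.$$

**Theorem 1** *Under model (2):*

1. *$\mu$ is identifiable if and only if every crowded pair is critical. If this condition fails, every neighbourhood of $\theta_0$ contains a $\theta\neq\theta_0$ with $\mathbf g_\theta=\boldsymbol\mu$.*
2. *$\mu$ is regular if and only if there is no crowded pair.*

Part 2 is the condition of Schoenberg and Whitney (1953) for splines with double knots, and is included for comparison.

Gervini (2006) minimises over a compact set of knot vectors, on which the B-spline design matrix is taken to have full rank. If (2) holds with $\tau$ in the interior of that set, part 1 shows that his uniqueness hypothesis is equivalent to identifiability. Invertibility of his Hessian is equivalent to regularity. The two properties coincide when at most one knot is a grid point, and they differ exactly at the identifiable splines that have a critical pair.

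### 2.2 Stability

Let $\mu$ be identifiable. Mark a knot with the letter L if it is the left member of some critical pair, and with R if it is the right member of one. No knot receives both letters, as shown in the Appendix. Reading the marked knots from left to right gives a word. Let $\nu$ be the length of the longest run of equal letters in this word, with $\nu=0$ if the word is empty, and put

$$\gamma=(r-1)^\nu. \tag{3}$$

For the spline (1) the critical pairs are $(1,3)$, $(1,4)$ and $(1,5)$. The word is LRRR, so $\gamma=27$.

From now on $\Theta$ is a compact set of parameters with $\theta_0$ in its interior. Constants may depend on $\mu$, $\Theta$ and the grid.

**Theorem 2** *If the spline (2) is identifiable, then:*

1. *There is a constant $C$ such that $\|\theta-\theta_0\|^\gamma\le C\|\mathbf g_\theta-\boldsymbol\mu\|$ for all $\theta\in\Theta$.*
2. *There are a path $\theta(s)$ and a nonempty open interval $I\subset[a,b]$ such that, as $s\downarrow0$,*
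$$\|\theta(s)-\theta_0\|\asymp s,\qquad \|\mathbf g_{\theta(s)}-\boldsymbol\mu\|\asymp s^\gamma,$$
*and $|g_{\theta(s)}(t)-\mu(t)|\asymp s$ for each fixed $t\in I$ that is not a grid point.*

The exponent has the following informal explanation. Call $[\tau_k,\tau_l]$ a *core* if its ends are consecutive marked knots with letters L and R, in that order. The knots and weights of a core can be moved by an amount $s$ without changing the grid values to first order. Because $w_kw_l>0$, the two end knots move in the same direction. One of them therefore moves outwards from its grid point, which leaves a trace of size $s^d$ in the data. If another knot with the same letter lies beyond it, the trace can be cancelled by moving that knot by about $s^d$. This leaves a trace of size $s^{d^2}$, and the process continues to the end of the run.

Every critical pair encloses a core, and different cores are disjoint. By Theorem 1, adding grid points makes an identifiable spline regular if and only if at least one new point is placed in the interior of each core.

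## 3 Optimal rates and inference

We observe $\mathbf x_i=\boldsymbol\mu+\boldsymbol\eta_i$ for $i=1,\dots,n$. The $\boldsymbol\eta_i$ are i.i.d. with mean zero and positive definite covariance matrix $\Sigma$, and account for both between-curve variation and measurement error. The grid and $p$ remain fixed as $n\to\infty$. Let $\hat\theta$ be any measurable minimiser of $\sum_i\|\mathbf x_i-\mathbf g_\theta\|^2$ over $\Theta$, and let $\hat\mu=g_{\hat\theta}$.

A band that does not require regularity is obtained from Hotelling's statistic. Let $S$ be the sample covariance matrix and $\chi_{n,\alpha}$ the upper $\alpha$ quantile of Hotelling's distribution, and put

$$\mathcal C_n=\{\theta\in\Theta:\ n(\bar{\mathbf x}-\mathbf g_\theta)^\top S^{-1}(\bar{\mathbf x}-\mathbf g_\theta)\le\chi_{n,\alpha}\}. \tag{4}$$

The band is the pointwise envelope of $\{g_\theta:\theta\in\mathcal C_n\}$. For Gaussian data and $n>m$, its simultaneous coverage is at least $1-\alpha$ at every parameter in $\Theta$. For any other fixed distribution of the $\boldsymbol\eta_i$ this holds asymptotically, uniformly over $\Theta$.

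**Theorem 3** *Let the spline (2) be identifiable, and let $\delta_n=n^{-1/(2\gamma)}$ with $\gamma$ given by (3).*

1. *The errors $\|\hat\theta-\theta_0\|$ and $\sup_{t\in[a,b]}|\hat\mu(t)-\mu(t)|$, and the maximal width of the band defined by (4), are $O_P(\delta_n)$.*
2. *Suppose that the data are Gaussian, with $\Sigma$ known. Fix $0<\alpha<1/3$ and a non-grid point $t$ in the interval $I$ of Theorem 2. There are $c>0$ and parameters $\theta_n\to\theta_0$ on the path of Theorem 2 such that, for all large $n$, every estimator $T_n$ satisfies*
$$\max_{\theta\in\{\theta_0,\theta_n\}}P_\theta\{|T_n-g_\theta(t)|\ge c\delta_n\}\ge\frac13.$$
*Moreover, if an interval covers $g_\theta(t)$ with probability at least $1-\alpha$ under both parameter values, then under each of them its length is at least $c\delta_n$ with probability at least $1-3\alpha$.*

Thus least squares attains the optimal local rate at every identifiable spline, without knowledge of $\nu$ or $\Sigma$. When $\nu\ge1$, no interval for $g_\theta(t)$ of length $O_P(n^{-1/2})$ can be uniformly valid near $\mu$. In particular, valid root-$n$ intervals cannot be recovered by replacing the Hessian with a better conditioned matrix.

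These results assume that $\mu$ is exactly a spline with $p$ simple knots. They do not cover misspecified means, multiple knots or superfluous knots.

## 4 Example: the slowest splines

Let $q=\lfloor r/2\rfloor$, $p>q$ and $m\ge2p+r+1$. On any such grid, take positive weights and the knots

$$\tau_1=t_{r+1},\qquad \tau_l=t_{2l+1}\quad(q<l\le p), \tag{5}$$

with $\tau_2<\dots<\tau_q$ placed anywhere in $(\tau_1,\tau_{q+1})$. The spline (1) is of this form.

**Theorem 4** *Every identifiable spline (2) satisfies $\nu\le\max(p-q,0)$. For the splines (5) we have:*

1. *$\mu$ is identifiable with $\nu=p-q$, and one can take $I=(\tau_1,\tau_{q+1})$ in Theorem 2.*
2. *The path of Theorem 2 can be chosen so that $g_{\theta(s)}$ is regular and identifiable for all small $s>0$.*
3. *In the model of Section 3, for each non-grid point $t\in I$ there is a $c>0$ such that*
$$\liminf_{n\to\infty}P\big[\,|\hat\mu(t)-\mu(t)|\ge c\,n^{-1/\{2(r-1)^{p-q}\}}\big]>0.$$
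*For $q<l\le p$, the error $\hat\tau_l-\tau_l$ is $O_P$, but not $o_P$, of $n^{-1/\{2(r-1)^{p-l+1}\}}$.*

For cubic splines with $p\ge3$ knots, the best rate that uniqueness can guarantee is therefore $n^{-1/(2\cdot3^{p-2})}$. Several rates occur within a single fit: in (1), the last three knots are estimated at the rates $n^{-1/54}$, $n^{-1/18}$ and $n^{-1/6}$.

Knot vectors with $\nu\ge1$ form a set of measure zero, but their influence extends to nearby splines. By part 2, each alternative $\theta_n$ in Theorem 3 can be taken regular and identifiable. The usual root-$n$ theory applies to each of these splines separately, and yet the lower bound on interval length holds there at sample size $n$.

## A Appendix: Proofs

### A.1 Reduction to B-splines

Extend the grid to an increasing sequence $(t_j)_{j\in\mathbb Z}$, and let

$$M_j(x)=[t_j,\dots,t_{j+r}]\,(\cdot-x)_+^d,$$

where the brackets denote a divided difference. This B-spline is positive on $(t_j,t_{j+r})$, vanishes elsewhere, and has a Lipschitz derivative. On the first cell of its support it is a positive multiple of $(x-t_j)^d$, and on the last cell it is a positive multiple of $(t_{j+r}-x)^d$.

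Put $N=m-r$, $h_i=\tilde\tau_i-\tau_i$ and

$$F_j(\theta)=[t_j,\dots,t_{j+r}](g_\theta-\mu)=\sum_{i=1}^p\{\tilde w_iM_j(\tilde\tau_i)-w_iM_j(\tau_i)\}.$$

We refer to the indices $j$ as *rows*. The equations $F_1=\dots=F_N=0$ hold if and only if $\tilde\pi$ can be chosen so that $\mathbf g_\theta=\boldsymbol\mu$. That choice tends to $\pi$ as $(\tilde w,\tilde\tau)\to(w,\tau)$. At $\theta_0$ the derivatives of $F_j$ with respect to $\tilde w_i$ and $\tilde\tau_i$ are $M_j(\tau_i)$ and $w_iM_j'(\tau_i)$. Regularity is equivalent to this $N\times2p$ Jacobian having rank $2p$.

We use the following case of the total positivity theorem for B-splines (de Boor, 1976, extending Karlin and Ziegler, 1966; see also Schumaker, 1981, Chapter 4).

**Total positivity.** *Let $r\ge3$. Take rows $j_1<\dots<j_K$ and sites $x_1\le\dots\le x_K$, with no site occurring more than twice. Form the matrix whose $(i,i')$ entry is $M_{j_i}(x_{i'})$, replaced by $M'_{j_i}(x_{i'})$ when $x_{i'}=x_{i'-1}$. Its determinant is nonnegative, and it is positive if and only if $M_{j_i}(x_i)>0$ for all $i$.*

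When the last condition holds, we say that the sites are *matched* to the rows. A matching gives a nonsingular submatrix of the Jacobian. In it, a double site $\tau_i$ represents the two unknowns $(\tilde w_i,\tilde\tau_i)$, and a single site represents $\tilde w_i$ alone.

Counting only points of the original grid, put

$$u_i=\#\{j:t_j<\tau_i\},\qquad v_i=\#\{j:t_j\le\tau_i\}-r+1.$$

Then $M_j(\tau_i)>0$ exactly when $v_i\le j\le u_i$. Define

$$A_i=v_i-2i+1,\qquad B_i=u_i-2i,$$

and set $v_0=1$, $A_0=0$, $u_{p+1}=N$ and $B_{p+1}=N-2p$. Direct substitution gives

$$e(k,l)=A_k-B_l\quad(0\le k<l\le p+1),\qquad B_i-A_i\ge r-3\ge0\quad(1\le i\le p).$$

We say that knot $i$ *accepts the offset* $z$ if $A_i\le z\le B_i$. This means that the double site $\tau_i$ can be matched to the rows $2i-1+z$ and $2i+z$. A nondecreasing sequence of accepted offsets therefore defines a matching. The *level* of knot $i$ is

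$$z_i=\max(A_0,\dots,A_i).$$

Finally, the reflection $t\mapsto-t$ multiplies all weights by $(-1)^r$. It preserves excesses and critical pairs, and it exchanges L and R.

### A.2 Proof of Theorem 1

*Part 2.* If no pair is crowded, every knot accepts its level and $0\le z_i\le N-2p$. This matches all $2p$ sites to rows in $[1,N]$. Conversely, let $(k,l)$ be crowded. The Jacobian columns of the knots with indices in $[k,l]$ vanish outside the rows $v_k,\dots,u_l$, and they outnumber these rows by $e(k,l)$. Hence they are linearly dependent.

*Part 1, sufficiency.* Assume that every crowded pair is critical, and suppose that $\mathbf g_\theta=\boldsymbol\mu$ with $\theta\ne\theta_0$. Consider $f=g_\theta-\mu$ on $\mathbb R$. Since all $w_i$ are nonzero, $f\not\equiv0$. Its support is a finite union of disjoint closed intervals, possibly unbounded.

Every knot of $\mu$ outside the support is also a knot of $g_\theta$. Hence some component $J$ of the support contains no more knots of $g_\theta$ than of $\mu$. Let $K_0$ be the number of knots of $\mu$ in $J$, and let $K\le2K_0$ be the number of jumps of $f^{(d)}$ in $J$. Let $Z$ be the number of zeros of $f$ in the interior of $J$, and let $\kappa\in\{0,1,2\}$ be the number of finite ends of $J$.

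At a finite end $f,\dots,f^{(d-1)}$ vanish and $f^{(d)}$ jumps. By Rolle's argument, $f'$ has at least $Z+\kappa-1$ sign changes in $J$, and each further differentiation adds at least $\kappa-1$ to the count. The step function $f^{(d)}$ has $K+1-\kappa$ pieces in $J$, so

$$Z+d(\kappa-1)\le\#\{\text{sign changes of }f^{(d)}\text{ in }J\}\le K-\kappa. \tag{6}$$

If $\kappa=0$, then $m\le2p+r-1$, so $(0,p+1)$ is crowded. If $\kappa=1$, we may assume by reflection that $J$ is unbounded to the left. Then $K_0\ge1$ and $u_{K_0}\le Z\le2K_0-1$, so $(0,K_0)$ is crowded. Neither pair can be critical.

Hence $\kappa=2$, and (6) gives $K_0\ge2$. If $\tau_k,\dots,\tau_l$ are the knots of $\mu$ in $J$, then

$$\#\{j:\tau_k<t_j<\tau_l\}\le Z\le K-r-1\le2K_0-r-1.$$

So $(k,l)$ is crowded, hence critical, and equality holds throughout. The grid points $\tau_k$ and $\tau_l$ are zeros of $f$, so the first equality forces them to be the ends of $J$. The last equality shows that $\mu$ and $g_\theta$ share no knot in $J$. The first and last values of $f^{(d)}$ in $J$ are therefore $-d!\,w_k$ and $d!\,w_l$. By equality in (6), the $2K_0-1$ values of $f^{(d)}$ alternate in sign. Thus $w_kw_l<0$, a contradiction.

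*Part 1, necessity.* Among the crowded pairs that are not critical, choose $(k,l)$ with $l-k$ minimal. For $k<i<l$ we then have

$$B_i\ge A_k-1,\qquad A_i\le B_l+1, \tag{7}$$

with equality only if $(k,i)$, respectively $(i,l)$, is critical.

Call an end of the pair *pinned* if it is one of the $p$ knots and lies on the grid. We make small changes to the knots and weights with indices in $[k,l]$, requiring $h_k\ge0$ if $k$ is pinned and $h_l\le0$ if $l$ is pinned. Then $F_j=0$ automatically for $j\in[1,N]\setminus[v_k,u_l]$. It suffices to find such changes, nonzero and arbitrarily small, for which $F_j=0$ when $v_k\le j\le u_l$.

*Case 1: $k$ is not pinned, or $e(k,l)\ge2$.* Put $z=A_k$ if $k$ is not pinned, and $z=A_k-1$ otherwise. Then $z\ge B_l+1$, and by (7) every knot with $k<i<l$ accepts $z$.

Use these knots as double sites. Add $\tau_k$ as a double site if it is a knot off the grid, add it as a single site if it is pinned, and add nothing if $k=0$. The resulting sites are matched to the rows $v_k,\dots,2l-2+z$.

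If $l\le p$, then $u_l\le2l-1+z$. When equality holds, add the single site $\tau_l$ and the row $u_l$. The implicit function theorem now solves all the required equations for every small $h_l<0$.

If $l=p+1$, the last row $2p+z$ exceeds $N$. Drop this row and use the last unknown as a free parameter. The implicit function theorem applies again.

By reflection, this also settles the case in which $l$ is not pinned.

*Case 2: both ends are pinned, $e(k,l)=1$ and $w_kw_l<0$.* Put $z=A_k=B_l+1$. Let $i^*$ be the largest $i\in(k,l)$ with $B_i=z-1$, or let $i^*=k$ if there is none. By (7), the knots in $(i^*,l)$ accept $z$.

The knots in $(k,i^*]$ accept $z-1$. Otherwise $A_i=z$ for some $k<i<i^*$. The shorter crowded pairs $(k,i^*)$, $(i,i^*)$ and $(i,l)$ would then all be critical, which would give $w_kw_l>0$.

These double sites, together with the single sites $\tau_k$ and $\tau_l$, are thus matched to all rows in $[v_k,u_l]$ except $j^*=2i^*+z$. The implicit function theorem solves the equations in the matched rows, continuously in $(h_k,h_l)$ near zero. Let $\varphi(h_k,h_l)$ be the resulting value of $F_{j^*}$.

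To find the sign of $\varphi$, use the exact identity

$$F_j=\sum_{i=k}^l\big\{(\tilde w_i-w_i)M_j(\tau_i)+\tilde w_ih_i\,[\tau_i,\tilde\tau_i]M_j\big\},\qquad v_k\le j\le u_l.$$

Regard it as a linear system in the quantities $\tilde w_i-w_i$ and $\tilde w_ih_i$, with $2(l-k)+1$ rows and one more column. At $(h_k,h_l)=(s,0)$ the last column can be omitted, and at $(0,-s)$ the second can be omitted. Let $D$ and $D'$ be the determinants of the two square systems. Both are nonnegative by total positivity. Indeed, when $h_i\ne0$, replacing the two columns of knot $i$ by evaluations at $\tau_i$ and $\tilde\tau_i$, in increasing order, multiplies the determinant by $|h_i|$.

In the first system the column of $h_k$ has even index, and in the second the column of $h_l$ has odd index. Cramer's rule gives

$$\tilde w_k\,sD=\sigma\,\varphi(s,0)\,\Delta,\qquad -\tilde w_l\,sD'=-\sigma\,\varphi(0,-s)\,\Delta',$$

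where $\sigma=\pm1$ depends only on the position of row $j^*$. As $s\downarrow0$, the minors $\Delta$ and $\Delta'$ tend to the positive determinant of the matching above. Since $w_kw_l<0$, we get $\varphi(s,0)\varphi(0,-s)\le0$ for small $s>0$. So $\varphi$ has a zero on the segment joining these two points, and on that segment $h_k\ge0\ge h_l$. ■

### A.3 Proof of Theorem 2

We first describe the marks in terms of levels. By Theorem 1, $0\le z_i\le N-2p$ and $B_i\ge\max(z_i-1,0)$ for $1\le i\le p$. From $e(k,l)=A_k-B_l$ we obtain:

- Knot $i$ is marked R if and only if $B_i=z_i-1$. Every other knot accepts its level.
- Knot $i$ is marked L if and only if $A_i=z_i$ and some later R knot has the same level.

Since $A_i\le B_i$, no knot has both marks. The members of a critical pair have the same level, and levels are nondecreasing. Hence consecutive marked knots have the same level unless their letters are R and L, in that order. All marked knots of one level have weights of the same sign, because the first L knot of the level forms a critical pair with each of its R knots, and every L knot of the level is paired with one of these.

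*Part 1.* By compactness and identifiability, we may restrict $\theta$ to a small neighbourhood of $\theta_0$. Put

$$\varepsilon=\max_{1\le j\le N}|F_j|,\qquad \rho(G)=\sum_{\tau_i\in G}(|\tilde w_i-w_i|+|h_i|)$$

for any interval $G$. We have $\varepsilon\le C\|\mathbf g_\theta-\boldsymbol\mu\|$ and $\|\tilde\pi-\pi\|\le C\{\|\mathbf g_\theta-\boldsymbol\mu\|+\rho([a,b])\}$. It is therefore enough to prove that $\rho([a,b])\le C\varepsilon^{1/\gamma}$.

Define $\lambda_i=(h_i)_+^d$ for an R knot and $\lambda_i=(-h_i)_+^d$ for an L knot. Set $\lambda_0=\lambda_{p+1}=0$, $\tau_0=a$ and $\tau_{p+1}=b$.

*Step 1: gaps.* A *gap* is an interval $G=(\tau_k,\tau_l)$ containing no critical pair, where $k$ is $0$ or an R knot and $l$ is $p+1$ or an L knot. Put $z_-=z_k-1$, or $z_-=0$ if $k=0$. Put $z_+=z_l$, or $z_+=N-2p$ if $l=p+1$. The B-splines supported in the closure of $G$ are those with

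$$j_-:=2k+1+z_-\le j\le2l-2+z_+=:j_+.$$

The offsets

$$z_i'=\max(z_-,A_{k+1},\dots,A_i),\qquad k<i<l, \tag{8}$$

are nondecreasing and lie in $[z_-,z_+]$. They are accepted, because $B_i\ge z_-$ and $G$ contains no crowded pair. So the double sites in $G$ are matched to rows in $[j_-,j_+]$. For these rows,

$$F_j=\sum_{k<i<l}\{(\tilde w_i-w_i)M_j(\tau_i)+w_ih_iM_j'(\tau_i)\}+O\{\rho(G)^2+\lambda_k+\lambda_l\}.$$

Inverting the linear part and absorbing the quadratic term gives

$$\rho(G)\le C(\varepsilon+\lambda_k+\lambda_l). \tag{9}$$

Next let $Q$ be a fixed linear combination of $M_{j_-},\dots,M_{j_+}$ that vanishes at the knots in $G$. Taking the same combination of the $F_j$ gives

$$\tilde w_kQ(\tilde\tau_k)+\tilde w_lQ(\tilde\tau_l)+\sum_{k<i<l}w_ih_iQ'(\tau_i)=O\{\varepsilon+\rho(G)^2\}, \tag{10}$$

where terms with index $0$ or $p+1$ are omitted. We will choose $Q$ by the determinant construction of Karlin and Studden (1966), which is also used for recovering positive measures (Schiebinger, Robeva and Recht, 2018).

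*Step 2: the end of a run.* We claim that

$$\lambda_i\le C\varepsilon\quad\text{if knot $i$ is last in a run of R or first in a run of L.} \tag{11}$$

Let $k$ be last in a run of R. Let $l$ be the next marked knot, or $p+1$ if there is none. The knots in the gap $G=(\tau_k,\tau_l)$ are unmarked. Using their levels as offsets matches them, as double sites, to rows in $(j_-,j_+]$. Also $j_-\le j_+$, since $z_k\le z_+$.

Let $Q(x)$ be the determinant formed from these rows and sites, with the row $j_-$ and the site $x$ added in first position. Then $Q$ and $Q'$ vanish at every knot in $G$. Moving $x$ to its ordered position is an even permutation, so $Q\ge0$. The coefficient of $M_{j_-}$ in $Q$ is positive. Consequently

$$Q(\tilde\tau_k)=c\lambda_k,\qquad Q(\tilde\tau_l)=c'\lambda_l,\qquad c>0,\quad c'\ge0,$$

where the second identity is needed only if $l\le p$.

If $l\le p$ and $c'>0$, then $j_+$ is one of the rows used, so $z_{l-1}=z_l$. This forces $z_k=z_l$, since otherwise some knot in $G$ would have $A_i=z_l$ and would be marked L. Hence $w_kw_l>0$.

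The two boundary terms in (10) therefore cannot cancel, and $\lambda_k\le C\{\varepsilon+\rho(G)^2\}$. The same bound holds for $\lambda_l$, by reflection if $l\le p$ and trivially otherwise. Substituting in (9) gives $\rho(G)\le C\varepsilon$, and so $\lambda_k\le C\varepsilon$. Reflection gives the other half of (11).

*Step 3: propagation along a run.* Let $k<k'$ be consecutive marked knots, both R, and let $z$ be their level. We claim that

$$c\lambda_k-C\varepsilon\le h_{k'}\le C(\lambda_k+\varepsilon) \tag{12}$$

for some $c>0$. Let $l$ be the first L knot after them, or $p+1$ if there is none. Then $G=(\tau_k,\tau_l)$ is a gap. By (9) and (11), $\lambda_l\le C\varepsilon$ and $\rho(G)\le C(\varepsilon+\lambda_k)$.

Take the rows given by the offsets (8). Since $z_-=B_{k'}=z-1$, these offsets equal $z-1$ for $k<i\le k'$, and the first row is $j_-$. Let $Q(x)$ be the determinant with these rows and the following sites: first $x$, and then the knots in $G$, all doubled except $\tau_{k'}$.

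Then $Q$ vanishes at all knots in $G$, and $Q'$ vanishes at all of them except $\tau_{k'}$. The determinant $Q'(\tau_{k'})$ differs from that of the matching (8) by an odd permutation, so it is negative.

The coefficient of $M_{j_-}$ is the minor obtained by deleting the first row and column. In this minor, the unmarked knots between $k$ and $k'$ have offset $z$, which is their level. The single site $\tau_{k'}$ has row $2k'+z-1=u_{k'}$, and later knots keep their rows. So the coefficient is positive.

Equation (10) now reads

$$c_1\tilde w_k\lambda_k-c_2w_{k'}h_{k'}=O(\varepsilon+\lambda_k^2),\qquad c_1,c_2>0.$$

Since $w_kw_{k'}>0$, this proves (12).

By (11), (12) and induction, an R knot $i$ in position $\beta$ from the right end of its run satisfies

$$(h_i)_+\le C\varepsilon^{1/d^\beta}. \tag{13}$$

Put $\delta=\varepsilon^{1/\gamma}$. It follows that $h_i\le C\delta$ for all R knots and, by reflection, that $h_i\ge-C\delta$ for all L knots. The components of $(a,b)$ left after removing the cores are gaps, so (9) gives $\rho(G)\le C\delta$ on each of them. If $\nu=0$ there are no cores, and part 1 is proved.

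*Step 4: cores.* Let $[\tau_k,\tau_l]$ be a core of level $z$, and write $\rho=\rho([\tau_k,\tau_l])$. Consider the rows from $v_k=2k-1+z$ to $u_l=2l-1+z$, which lie in $[1,N]$. A later L knot $i$ has $v_i\ge u_l+2$, so these B-splines vanish near all later cores. By reflection they also vanish near all earlier ones. Therefore

$$\sum_{i=k}^l\{(\tilde w_i-w_i)M_j(\tau_i)+w_ih_iM_j'(\tau_i)\}=O(\delta+\rho^2),\qquad v_k\le j\le u_l.$$

The matrix with columns $M_j(\tau_i)$ and $M_j'(\tau_i)$ has one more column than rows. Deleting the derivative column of $\tau_l$ leaves a determinant $D_l>0$: match the knots $k,\dots,l-1$ with offset $z$, and $\tau_l$ to row $u_l$. Deleting the derivative column of $\tau_k$ leaves a determinant $D_k>0$: match $\tau_k$ to row $v_k$, and the other knots with offset $z-1$, which they accept because none is marked L.

The kernel of the matrix is thus spanned by its vector $\xi$ of signed maximal minors. Both deleted columns have even index, so we may take the corresponding entries of $\xi$ to be $D_k$ and $D_l$. For some real $y$, the vector with entries $\tilde w_i-w_i$ and $w_ih_i$ equals $y\xi+O(\delta+\rho^2)$. In particular,

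$$h_k=yD_k/w_k+O(\delta+\rho^2),\qquad h_l=yD_l/w_l+O(\delta+\rho^2).$$

Since $w_kw_l>0$, the bounds $h_k\ge-C\delta$ and $h_l\le C\delta$ imply $|y|\le C(\delta+\rho^2)$. Hence $\rho\le C\delta$, which completes the proof of part 1.

*Part 2.* If $\nu=0$, take $g_{\theta(s)}=\mu+s$ and $I=(a,b)$. Otherwise we may assume by reflection that a longest run consists of R knots $l_1<\dots<l_\nu=l$. Let $k$ be the preceding marked knot, which is an L knot, and let $z$ be their common level.

None of the knots $k+1,\dots,l$ is marked L, so they all accept $z-1$. Together with the single site $\tau_k$, they are matched to the rows $v_k,\dots,u_l$. Keep $\pi$ and all other knots and weights fixed. The implicit function theorem gives a $C^1$ path $\theta(s)$ with $h_k=s$ along which $F_j=0$ in these rows. Clearly $\|\theta(s)-\theta_0\|\asymp s$.

For small $s>0$, the supports of the B-splines show that $F_j=0$ for every integer $j$ other than $u_l+1=2l+z\le N$. For this remaining row, $\varepsilon=|F_{u_l+1}|\asymp\lambda_l$. The function $f_s=g_{\theta(s)}-\mu$ vanishes on $(-\infty,\tau_k]$, so its values on the extended grid are determined recursively and linearly by the $F_j$. Each is $O(\varepsilon)$, and $\|\mathbf g_{\theta(s)}-\boldsymbol\mu\|\asymp\varepsilon$.

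Starting from $h_{l_1}=O(s)$, the upper bound in (12) gives $(h_{l_\beta})_+\le C(s^{d^{\beta-1}}+\varepsilon)$ for $1\le\beta\le\nu$. Thus $\varepsilon\le C(s^\gamma+\varepsilon^d)$, and so $\varepsilon\le Cs^\gamma$. Part 1 gives the reverse inequality.

Finally, let $I=(\tau_k,\tau_{l_1})$ and let $t\in I$ be a non-grid point. To the right of $\max(\tau_l,\tilde\tau_l)$, $f_s$ is a polynomial that is $O(\varepsilon)$ at $r$ fixed points of the extended grid. So $f_s=O(\varepsilon)$ on every other core. Enlarge the grid by $t$ and by one new interior point of each other core. No pair is crowded for the enlarged grid, so part 1 applies to it with exponent one. This gives $s\le C\{\varepsilon+|f_s(t)|\}$. Since $\varepsilon=o(s)$ and $f_s(t)=O(s)$, we obtain $|f_s(t)|\asymp s$. ■

### A.4 Proof of Theorem 3

The estimator minimises $\|\bar{\mathbf x}-\mathbf g_\theta\|$, so

$$\|\mathbf g_{\hat\theta}-\boldsymbol\mu\|\le2\|\bar{\mathbf x}-\boldsymbol\mu\|=O_P(n^{-1/2}).$$

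Since $S\to\Sigma$ in probability and $\chi_{n,\alpha}$ is bounded, we also have $\|\mathbf g_\theta-\boldsymbol\mu\|=O_P(n^{-1/2})$ uniformly over $\theta\in\mathcal C_n$. Part 1 follows from Theorem 2 and the bound $\sup_{t\in[a,b]}|g_\theta(t)-\mu(t)|\le C\|\theta-\theta_0\|$ on $\Theta$.

Part 2 follows from Theorem 2 by the usual two-point arguments (Donoho and Liu, 1991; Low, 1997). Put $\theta_n=\theta(c_0\delta_n)$. The Kullback–Leibler divergence between the two distributions of the sample is

$$\tfrac n2(\mathbf g_{\theta_n}-\boldsymbol\mu)^\top\Sigma^{-1}(\mathbf g_{\theta_n}-\boldsymbol\mu)\le Cc_0^{2\gamma}.$$

By Pinsker's inequality, their total variation distance is at most $\alpha$ if $c_0$ is small. On the other hand, $|g_{\theta_n}(t)-\mu(t)|\ge2c\delta_n$ for some $c>0$ and all large $n$.

The two events $\{|T_n-g_\theta(t)|<c\delta_n\}$, for $\theta\in\{\theta_0,\theta_n\}$, are disjoint. The two error probabilities therefore sum to at least $1-\alpha>2/3$. An interval with the stated coverage contains both target values with probability at least $1-3\alpha$ under either distribution, which gives the bound on its length. ■

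### A.5 Proof of Theorem 4

If $\nu\ge1$, a longest run shares exactly one knot with an adjacent core. The ends of that core have excess one, so it contains at least $(r+1)/2$ knots, that is, at least $q+1$. Hence $p\ge\nu+q$.

*Part 1.* For the knots (5), direct counting gives

$$A_1=1,\qquad A_i\le0\ \ (2\le i\le p),\qquad B_i\ge1\ \ (1\le i\le q),\qquad B_i=0\ \ (q<i\le p).$$

Also $A_0=0$ and $B_{p+1}=m-r-2p\ge1$. The crowded pairs are therefore exactly $(1,l)$ for $q<l\le p$, and they are all critical. The word is one L followed by $p-q$ letters R, and the only core is $[\tau_1,\tau_{q+1}]$.

*Part 2.* Along the path constructed in Section A.3 we have $\lambda_p\asymp\varepsilon>0$, so $h_p\ge c\varepsilon^{1/d}$. Using the upper bound in (12) from right to left gives

$$h_l\ge c\,\varepsilon^{1/d^{p-l+1}}>0,\qquad q<l\le p.$$

Thus every R knot moves to the right of its grid point, which raises $B_l$ to one. Since $h_1=s>0$, the value of $A_1$ is unchanged. The bounds on the other $A_i$ and $B_i$ remain valid. So $g_{\theta(s)}$ has no crowded pair, and Theorem 1 shows that it is regular and identifiable.

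*Part 3.* The support of $M_{2p+1}$ begins at $\tau_p$, so near $\theta_0$ we have $F_{2p+1}(\theta)=c\tilde w_p\lambda_p$ with $c>0$. Let $\theta_n^*=\theta(\delta_n)$. By the proof of Theorem 2, $F_{2p+1}(\theta_n^*)\ge c_1n^{-1/2}$ for some $c_1>0$, and the vectors $\sqrt n(\mathbf g_{\theta_n^*}-\boldsymbol\mu)$ are bounded.

For any $c_2>0$, the probability of the event

$$\|\bar{\mathbf x}-\mathbf g_{\theta_n^*}\|\le c_2n^{-1/2}$$

has positive lower limit. This follows from the central limit theorem and positive definiteness of $\Sigma$, on passing to subsequences along which the bounded vectors converge.

On this event $\|\mathbf g_{\hat\theta}-\mathbf g_{\theta_n^*}\|\le2c_2n^{-1/2}$. Hence $\varepsilon\le Cn^{-1/2}$ at $\hat\theta$, and $\hat\theta$ is close to $\theta_0$ by Theorem 2. If $c_2$ is small, we also have $F_{2p+1}(\hat\theta)\ge c_1n^{-1/2}/2$, so $\hat\tau_p-\tau_p\ge cn^{-1/(2d)}$. Using (12) from right to left as before gives

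$$\hat\tau_l-\tau_l\ge c\,n^{-1/(2d^{p-l+1})},\qquad q<l\le p.$$

In particular, $\|\hat\theta-\theta_0\|\ge c\delta_n$ on this event. Adding $t$ to the grid makes $\mu$ regular, so Theorem 2 gives

$$c\delta_n\le C\{n^{-1/2}+|\hat\mu(t)-\mu(t)|\}.$$

Since $n^{-1/2}=o(\delta_n)$, this proves the lower bounds.

The matching upper bound for $\hat\tau_{q+1}$ is contained in Theorem 3. For $l>q+1$, it follows from (13) and from the inequality $h_l\ge-C\varepsilon$ in (12), since $\varepsilon=O_P(n^{-1/2})$ at $\hat\theta$. ■
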